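\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\enter}{\mathsf{enter}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Independent Natural Policy Gradient Can Cycle Forever in Undiscounted Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent Natural Policy Gradient (INPG) with a small stepsize is known to converge to a Nash policy in discounted Markov Potential Games. We show that this guarantee fails without discounting, even in fully cooperative games. For every $n\ge2$ and $\epsilon>0$ we construct a game with $n$ agents, ten states and a common terminal reward in $[0,1]$. Started from the uniform policy, INPG earns at most $\epsilon$ in every iteration, although one agent could earn $1-\epsilon$ by changing her first action. One game works for all stepsize sequences in $(0,1]$, and the policies cycle forever unless the stepsizes are summable. The episodes of iteration $t$ have expected length $O(t^{1/(n-1)})$. Polynomial growth is necessary: in every Markov Potential Game, INPG with a small constant stepsize converges to a Nash policy whenever the expected episode length is $t^{o(1)}$.
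\end{abstract}

\section{Introduction}

Many cooperative tasks have no deadline. A team acts until the task is over and is then paid according to the outcome. Games of this form go back to Everett \cite{Eve57}. Because the agents share their reward, such a task is a Markov Potential Game (MPG) \cite{LOPP21}, and one expects independent learners to settle at a Nash policy.

Fox, McAleer, Overman and Panageas \cite{FMOP21} confirmed this expectation for discounted MPGs. Assuming isolated fixed points, they proved that Independent Natural Policy Gradient (INPG) converges in the last iterate when the stepsize is below a threshold that depends on the discount factor and on a distribution mismatch coefficient. Later work removed the mismatch coefficient from the stepsize and gave rates with a trajectory-dependent constant \cite{ZMDSL22,SLZKS23}. Guarantees for average rewards are known when every joint policy induces an ergodic chain \cite{CZKT24}. Each of these results bounds the effective horizon uniformly over all policies. A single agent needs no such bound: with nonnegative rewards and finite values, Natural Policy Gradient approaches the optimal undiscounted value \cite{LR25}. This suggests that the bound might be unnecessary for several agents too.

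The known negative results leave the question open. In normal-form potential games INPG can be chaotic \cite{PPP17}, but only for large stepsizes. It can also need exponential time \cite{APPS26a}, which is compatible with convergence. Perpetual failure has been shown for other algorithms: for Euclidean Follow the Regularized Leader on a smooth non-analytic objective \cite{APPS26b}, and for simultaneous regret matching in a finite game \cite{LQSL26}. Single-agent policy mirror descent with a non-decomposable mirror map can also fail to converge, although its values tend to the optimum \cite{LW26}. We know of no earlier finite cooperative Markov game in which exact INPG cycles for arbitrarily small stepsizes.

\paragraph{Our results.}
The theorem of \cite{FMOP21} extends to horizons that grow subpolynomially during learning, and it extends to no polynomial rate of growth. The formal statements are Theorems \ref{thm:main} and \ref{thm:positive}.

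\begin{theorem}[Informal]
For every $n\ge 2$ there is an undiscounted cooperative game with $n$ agents and ten states in which INPG, started from the uniform policy, cycles forever for every stepsize in $(0,1]$. At every iterate and every limit point, one agent can gain almost the whole range of the reward by deviating. The expected episode length at iteration $t$ is $O(t^{1/(n-1)})$.

In contrast, in every MPG a run of INPG with a small constant stepsize and expected episode length $t^{o(1)}$ converges to a Nash policy.
\end{theorem}

\begin{remark}[The potential still increases]
For small stepsizes the value of every state in our game is non-decreasing along the run (Lemma \ref{lem:ascent}). The cycle is therefore not caused by overshooting. Nor is the gain from deviating caused by the discontinuity of undiscounted values, since the profitable deviation ends the episode in one step.
\end{remark}

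\paragraph{Technical Overview.}
The construction has three steps. First, we build \emph{rooms} in which the team moves on if exactly one agent acts, and risks a crash if all agents act. Identical learners respond by waiting longer and longer. The crash probability then decays like $1/t$, which is not summable, so it can move other logits forever.

Second, an acting agent casts one of two votes, which slightly changes both the crash risk and the next room. To first order, the waiting times adapt so as to cancel the effect of the votes on the risk. Only their effect on the routing shows up in the values. This lets us prescribe a non-symmetric matrix $B$ such that the votes approximately follow $\dot X=B\tanh X$ on the time scale $\log t$. We choose $B$ so that $X$ rotates in an annulus.

Third, we amplify the rotation at the initial state, where it drives agent 1 around a long cycle of actions. Agent 2 can earn reward $1$ by guessing where agent 1 is. Some guess is always good, but each guess is bad on average over the past, so she never learns to guess. This last device, in which unused actions take turns at being profitable, appears in \cite{APPS26b} and \cite{LQSL26}. The latter paper also uses identical copies that stay synchronized. The new ingredient is the source of the rotation in the first two steps.

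\section{Preliminaries}

\paragraph{Episodic Markov games.}
There are $n$ agents, a finite state space $\cS$ and finite action sets. The joint action $\ba$ at state $s$ leads to $s'$ with probability $P(s'|s,\ba)$. With the remaining probability the episode ends, and each agent receives a payoff in $[0,1]$. Nothing else is paid. Thus the expected reward of agent $i$ in one step satisfies
\[
0\le r_i(s,\ba)\le 1-\sum_{s'}P(s'|s,\ba).
\]
The game is \emph{cooperative} if all $r_i$ are equal, and we then drop the index from the value function.

\paragraph{Policies and Value Functions.}
Policies are stationary and the agents randomize independently. A joint policy $\pi$ induces a substochastic matrix $P^\pi$, reward vectors $r_i^\pi$ and values $V_i^\pi=\sum_{k\ge0}(P^\pi)^kr_i^\pi\in[0,1]^{\cS}$. For an action $a$ of agent $i$ let
\[
Q_i^\pi(s,a)=\mathbb E_{\ba_{-i}\sim\pi_{-i}}\Big[r_i(s,a,\ba_{-i})+\sum_{s'}P(s'|s,a,\ba_{-i})V_i^\pi(s')\Big]\in[0,1],
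\]
and let $A_i^\pi(s,a)=Q_i^\pi(s,a)-V_i^\pi(s)$.

The \emph{horizon} $H(\pi)$ is the expected length of an episode, maximized over the initial state. A policy is \emph{proper} if $H(\pi)<\infty$, and \emph{interior} if it gives every action positive probability. We assume that the episode can be ended from every state, so that interior policies are proper.

\begin{definition}[Equilibrium policy]
A joint policy $\pi$ is an $\epsilon$-equilibrium if $V_i^{(\pi_i',\pi_{-i})}(s)\le V_i^\pi(s)+\epsilon$ for all $i$, $\pi_i'$ and $s$. For $\epsilon=0$ it is an equilibrium, or Nash, policy.
\end{definition}

\begin{definition}[Markov Potential Game]
The game is an MPG if there are vectors $\Phi^\pi\in\mathbb R^{\cS}$, defined for interior $\pi$, such that $\Phi^\pi-V_i^\pi$ does not depend on $\pi_i$, for each $i$.
\end{definition}

A cooperative game is an MPG with $\Phi^\pi=V^\pi$.

\subsection{Natural Policy Gradient}

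Each agent uses the softmax parametrization and weights her Fisher matrix by the expected number of visits to each state, from an initial distribution of full support. As in the discounted case \cite{AKLM21,FMOP21}, the natural gradient step is a multiplicative weights update (see \cite{LR25}). We take this form as the definition:
\begin{equation}\label{eq:inpg}\tag{INPG}
\pi_i^{(t+1)}(a|s)\ \propto\ \pi_i^{(t)}(a|s)\exp\big(\eta_tA_i^{\pi^{(t)}}(s,a)\big).
\end{equation}
Replacing $A_i$ by $Q_i$ gives the same update. If $\pi^{(0)}$ is interior, then so is every iterate.

\begin{example}[\textbf{Discounted games}]\label{ex:discount}
Take a game with discount factor $\gamma<1$ and rewards in $[0,1]$. Multiply its transition probabilities by $\gamma$ and its rewards by $1-\gamma$. The result is an episodic game with $H(\pi)=1/(1-\gamma)$ for all $\pi$, whose values are the original ones times $1-\gamma$. Stepsize $\eta$ in \eqref{eq:inpg} corresponds to stepsize $(1-\gamma)^2\eta$ in \cite{FMOP21}.
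\end{example}

\section{Non-convergence results}

\begin{theorem}\label{thm:main}
For every $n\ge2$ and $\epsilon\in(0,1/2)$ there is a cooperative game with $n$ agents and ten states, one of which is called $s_*$, with the following property. Run \eqref{eq:inpg} from the uniform policy with any stepsizes $\eta_t\in(0,1]$.
\begin{enumerate}[label=(\alph*),itemsep=0cm]
\item If $\pi$ is an iterate or a limit point of the iterates, then $V^\pi(s_*)\le\epsilon$. Against $\pi_{-2}$, agent $2$ has an action at $s_*$ that ends the episode at once with expected reward at least $1-\epsilon$.
\item If $\sum_t\eta_t=\infty$, then $\pi_1^{(t)}(\cdot|s_*)$ does not converge.
\item $H(\pi^{(t)})\le C(1+t)^{1/(n-1)}$, where $C$ depends only on $n$ and $\epsilon$.
\end{enumerate}
\end{theorem}

The game will simulate the planar vector field
\[
f(X)=B\begin{pmatrix}\tanh X_1\\ \tanh X_2\end{pmatrix},\qquad
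B=\begin{pmatrix}2&-8\\2&-1\end{pmatrix}.
\]
We measure angles in full turns. The following elementary fact is proved in the appendix.

\begin{proposition}[A trapping annulus]\label{prop:annulus}
There are a compact set $K\subset\mathbb R^2\setminus\{0\}$ with nonempty interior and a constant $c>0$ such that the following holds. Let $X\in K$ and $X'=X+h(f(X)+\nu)$, where $0<h\le c$ and $\norm{\nu}\le c$. Then $X'\in K$, and the counterclockwise angle from $X$ to $X'$ lies in $[ch,h/c]$.
\end{proposition}

\subsection{The game}

Put $q=n-1$ and $\beta=\epsilon/2$. The game has three further parameters, which we choose later in this order: $\delta\in(0,1/40]$, an integer $J\ge6$, and $\kappa\in(0,1]$. Let $\delta_0=0$ and $\delta_1=\delta_2=\delta$.

It is convenient to encode transition probabilities as coefficients of linear forms in $e=(e_0,e_1,e_2)$. Define
\begin{gather*}
\ell(e)=\frac{e_0+e_1+e_2}{4},\qquad
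D(e)=B\begin{pmatrix}e_1-e_0\\e_2-e_0\end{pmatrix}
=\begin{pmatrix}6e_0+2e_1-8e_2\\-e_0+2e_1-e_2\end{pmatrix},\\
\lambda_0(e)=0,\qquad \lambda_k(e)=e_k-\ell(e)-D_k(e)\quad(k=1,2).
\end{gather*}
The states are $s_*$ and the nine pairs $(b,k)\in\{0,1,2\}^2$. We call $(b,k)$ \emph{room $k$ of block $b$}. For now the action sets depend on the state. The last step of the proof removes this dependence.

\paragraph{The rooms.}
Play inside a block is divided into \emph{rounds}. In room $k$ each agent plays $\wait$ or casts a vote $v\in\{-1,+1\}$.
\begin{itemize}[leftmargin=*,itemsep=0cm]
\item If exactly one agent votes and her vote is $v$, the team moves to room $k'$ of the same block with probability equal to the coefficient of $e_{k'}$ in $\ell(e)+\delta_kv\lambda_k(e)$. With the remaining probability the round ends \emph{safely}.
\item If all agents vote, with votes $v_1,\dots,v_n$, the round ends. It ends in a \emph{crash} with probability $\frac1{2n}\sum_i(1-\delta_kv_i)$, and safely otherwise.
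\item In all other cases the state does not change.
\end{itemize}
For $k=1,2$ the coefficients of $\lambda_k$ lie in $[-8,8]$ and sum to $1/4$. Hence the probabilities of moving are positive and sum to at most $4/5$.

When a round ends, the episode ends with probability $\kappa$. The payoff is then $\beta$ if this last round was safe, and $0$ if it crashed. With probability $1-\kappa$ a new round starts. In block $b$, every round starts at $(b,b)$.

\paragraph{The initial state.}
For $j\in\mathbb Z_J$ let $\omega_j\in\mathbb R^2$ be the unit vector at angle $j/J$. At $s_*$ agent 1 picks $j\in\mathbb Z_J$, and agent 2 either plays $\enter$ or makes a guess $j'\in\mathbb Z_J$. The other agents have one action.
\begin{itemize}[leftmargin=*,itemsep=0cm]
\item The guess $j'$ ends the episode, with payoff $1$ if $j\in\{j',j'+1\}$ and $0$ otherwise.
\item After $\enter$, a round starts at $(b,b)$ with probability equal to the coefficient of $e_b$ in $\ell(e)-\frac1{40}\langle\omega_j,D(e)\rangle$. These three coefficients are positive and sum to $3/4$. With probability $1/4$ the episode ends with payoff $\beta$.
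\end{itemize}

\subsection{Dynamics in the rooms}

Call an interior policy \emph{symmetric} if, for each $k$, all agents use one and the same distribution in room $k$ of all three blocks. For such a policy let $e_k$ be the probability that a round now in room $k$ ends in a crash. Let $e_k(a)$ be this probability when a given agent plays $a$ in the current step. Neither number depends on the block or on the agent, and
\[
Q_i((b,k),a)=\kappa\beta\big(1-e_k(a)\big)+(1-\kappa)V(b,b).
\]
Averaging over $a$ gives
\begin{equation}\label{eq:values}
V(b,b)=\beta(1-e_b),\qquad A_i((b,k),a)=\kappa\beta\big(e_k-e_k(a)\big).
\end{equation}
So \eqref{eq:inpg} preserves symmetry, and the rooms evolve independently of the policy at $s_*$. The factor $\kappa$ occurs in the advantages but not in the values $V(b,b)$. This will provide the amplification.

Fix a large number $T_0$ and define a clock by
\[
\tau_t=\sum_{t'<t}\eta_{t'},\qquad T_t=T_0+q^2\kappa\beta\,\tau_t,\qquad
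h_t=\frac{\kappa\beta\eta_t}{T_t},\qquad \rho_t=T_t^{-1/q}.
\]
Then $T_{t+1}=T_t(1+q^2h_t)$ and $h_t\le1/T_t\le\rho_t\le\rho_0$. We describe the distribution in room $k$ by two numbers $z_k>0$ and $x_k\in\mathbb R$, through
\[
\frac{\pi(v)}{\pi(\wait)}=z_k\,\frac{e^{vx_k}}{2\cosh x_k}\qquad(v=\pm1).
\]
An agent votes with probability $m_k=z_k/(1+z_k)$, and the mean of a cast vote is $u_k=\tanh x_k$. Suppressing the time index, put
\[
y_k=\frac{Tz_k^q}{2n},\qquad g_k=y_k(1-\delta_ku_k),\qquad E_k=Te_k .
\]
Finally, let $X=(X_1,X_2)$ with $X_k=x_k-\delta\log\cosh x_k$. We write $\Delta$ for the change of a quantity in one iteration. Throughout this section, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $n$.

\begin{lemma}[The votes follow $f$]\label{lem:rooms}
Let $\delta$ be small enough in terms of $n$, and let $\rho_0\le\delta^3$. Suppose that $\pi^{(0)}$ is symmetric and satisfies
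\begin{equation}\label{eq:invariant}
X\in K\qquad\text{and}\qquad|\log g_k|\le\delta^2\quad(k=0,1,2).
\end{equation}
Then \eqref{eq:invariant} holds at all times. Moreover, at all times $z_k=\Theta(\rho)$, $0\le E_k\le10$, and
\begin{align}
\Delta X&=h\big[\delta D(E)+O(\rho)\big],\label{eq:exact}\\
\Delta X&=h\delta^2\big[f(X)+O(\delta)\big].\label{eq:field}
\end{align}
\end{lemma}

\begin{proof}
The implied constants in this proof do not depend on $\delta$. Assume \eqref{eq:invariant} at the current time. Then $y_k,g_k\in[1/2,2]$, so $z_k$ and $m_k$ are $\Theta(\rho)$.

\emph{Crash probabilities.} All agents vote with probability $m_k^n$, and exactly one votes with probability $nm_k(1-m_k)^q$. The ratio of these numbers is $z_k^q/n=2y_k/T$. Conditioning on the first step at which one of the two events occurs gives
\[
(1+2y_k/T)E_k=g_k+\ell(E)+\delta_ku_k\lambda_k(E).
\]
The form $\ell+\delta_ku_k\lambda_k$ has positive coefficients with sum at most $4/5$. Hence $\max_kE_k\le5\max_kg_k\le10$, and
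\begin{equation}\label{eq:bellman}
E_k-\ell(E)=g_k+\delta_ku_k\lambda_k(E)+O(\rho)=y_k-u_kw_k+O(\rho),
\end{equation}
where $w_k=\delta_k(y_k-\lambda_k(E))$.

\emph{One iteration.} Fix an agent. The other $q$ agents all wait with probability $1-O(\rho)$, and they all vote with probability $m_k^q=(2ny_k/T)(1+O(\rho))$. A crash in the current step requires all $n$ agents to vote. Therefore
\begin{align*}
Te_k(\wait)&=E_k+O(\rho),\\
Te_k(v)&=\ell(E)+\delta_kv\lambda_k(E)+y_k(1-\delta_kv)+qg_k+O(\rho).
\end{align*}
By \eqref{eq:values} and \eqref{eq:bellman},
\[
\Delta\log\frac{\pi(v)}{\pi(\wait)}=hT\big(e_k(\wait)-e_k(v)\big)=h\big[-qg_k+(v-u_k)w_k+O(\rho)\big].
\]
Half the difference of these two increments is $\Delta x_k$. Their average with weights $(1+vu_k)/2$ is $\Delta\log z_k+O(h^2)$. Since $h\le\rho$,
\begin{equation}\label{eq:xz}
\Delta x_k=h\big[w_k+O(\rho)\big],\qquad \Delta\log z_k=h\big[-qg_k+O(\rho)\big].
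\end{equation}
For $k=1,2$ we have $D_k(E)=E_k-\ell(E)-\lambda_k(E)$, so \eqref{eq:bellman} gives
\[
\delta D_k(E)=(1-\delta u_k)w_k+O(\rho).
\]
Taylor's formula gives $\Delta X_k=(1-\delta u_k)\Delta x_k+O(h^2)$. This proves \eqref{eq:exact}.

\emph{The vector field.} We have $g_k=1+O(\delta^2)$ and $\rho\le\delta^3$. By \eqref{eq:bellman}, $E_k-\ell(E)=1+O(\delta)$ for all three $k$. It follows that $D(E)=O(\delta)$, that $\lambda_k(E)=1+O(\delta)$ for $k=1,2$, and that $w_k=O(\delta^2)$ for all $k$. Subtracting \eqref{eq:bellman} for room $0$ from \eqref{eq:bellman} for room $k$ now yields
\[
E_k-E_0=\delta u_k+O(\delta^2)\qquad(k=1,2).
\]
Since $|X_k-x_k|\le\delta|x_k|$ and $K$ is bounded, $u_k=\tanh X_k+O(\delta)$. Hence $D(E)=\delta f(X)+O(\delta^2)$, and \eqref{eq:exact} gives \eqref{eq:field}.

\emph{Invariance.} For small $\delta$, Proposition \ref{prop:annulus} applies to \eqref{eq:field} with step $h\delta^2$, so the next value of $X$ is in $K$. By \eqref{eq:xz} we have $\Delta x_k=O(h\delta^2)$ and
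\begin{align*}
\Delta\log g_k&=\Delta\log T+q\,\Delta\log z_k+\Delta\log(1-\delta_ku_k)\\
&=h\big[q^2(1-g_k)+O(\delta^3)\big]=h\big[-q^2\log g_k+O(\delta^3)\big].
\end{align*}
For small $\delta$ we have $q^2h\le1$, and the next value of $|\log g_k|$ is at most $(1-q^2h)\delta^2+O(h\delta^3)\le\delta^2$.
\end{proof}

From now on $\delta$ is fixed, depending only on $n$, and the hypotheses of Lemma \ref{lem:rooms} are in force. By \eqref{eq:field} and Proposition \ref{prop:annulus}, the angle of $X^{(t)}$ has a lift $\psi_t\in\mathbb R$ such that
\begin{equation}\label{eq:angle}
c_0h_t\le\psi_{t+1}-\psi_t\le h_t/c_0,\qquad \|X^{(t)}\|\ge c_0,
\end{equation}
for some $c_0\in(0,1]$ that depends only on $n$. The error in \eqref{eq:exact} is summable. Indeed, $\rho_t-\rho_{t+1}=\rho_t\big(1-(1+q^2h_t)^{-1/q}\big)\ge h_t\rho_t/4$, so
\begin{equation}\label{eq:summable}
\sum_{t\ge0}h_t\rho_t\le4\rho_0 .
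\end{equation}

The rotation slows down as the clock advances. The next lemma shows that a short arc still accounts for only a small part of the past.

\begin{lemma}[Time spent in an arc]\label{lem:arc}
Let $\rho_0\le1/J$. There is a constant $C_1$, depending only on $n$, such that for every interval $I$ of length $3/J$ and every $t$,
\[
\sum_{t'<t:\ \psi_{t'}\in I+\mathbb Z}\eta_{t'}\ \le\ \frac{C_1}{J}\cdot\frac{T_t}{\kappa\beta}\ =\ \frac{C_1}{J}\Big(\frac{T_0}{\kappa\beta}+q^2\tau_t\Big).
\]
\end{lemma}

\begin{proof}
The times $t'<t$ at which $\psi_{t'}$ lies in a given integer translate of $I$ are consecutive. If there are any, call them a \emph{visit}. By \eqref{eq:angle}, the sum of $h_{t'}$ over a visit is at most $3/(c_0J)+\rho_0=O(1/J)$. Since $\eta_{t'}=h_{t'}T_{t'}/(\kappa\beta)$, a visit whose last time is $t''$ contributes $O(T_{t''}/(J\kappa\beta))$.

Between the last times of two successive visits, $\psi$ grows by at least $1-3/J\ge1/2$. Over that period the $h_{t'}$ sum to at least $c_0/2$, so $T$ grows by a factor of at least $1+c_0/2$. Summing a geometric series gives the bound.
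\end{proof}

\subsection{Dynamics at the initial state}

We now choose the remaining parameters. None of them depends on the stepsizes.
\begin{enumerate}[itemsep=0cm]
\item Take $J\ge\max\{6,\ 1/\epsilon,\ 4(C_1q^2+1)/\beta\}$, and put $\Gamma=\cos(180^\circ/J)-\cos(360^\circ/J)>0$.
\item Take $\kappa$ so small that $L=1/(40\kappa\delta)$ satisfies $J\exp(6-Lc_0\Gamma)\le1/J$.
\item Take $T_0\ge20$ so large that $\rho_0\le\min\{\delta^3,\ c_0/J,\ 1/(4C_2L)\}$. Here $C_2$ is such that the term $O(\rho)$ in \eqref{eq:exact} has norm at most $C_2\rho$.
\end{enumerate}
Let $p_t$ be the probability that agent 2 makes a guess under $\pi^{(t)}$. We say that time $t$ is in \emph{sector} $j$ if $\psi_t\in[j/J,(j+1)/J)+\mathbb Z$.

\begin{lemma}[Agent 1 rotates and agent 2 rarely guesses]\label{lem:root}
Suppose in addition that
\begin{equation}\label{eq:rootinit}
\begin{gathered}
\pi_1^{(0)}(j|s_*)\propto\exp\big(L\langle\omega_j,X^{(0)}\rangle+\xi_j\big)\quad\text{with all }|\xi_j|\le1,\\
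\frac{p_0}{1-p_0}\le\frac\beta8\exp(-T_0/\kappa).
\end{gathered}
\end{equation}
Then $p_t\le\beta/8$ for all $t$. At every time in sector $j$, agent $1$ plays $j$ or $j+1$ with probability at least $1-1/J$.
\end{lemma}

\begin{proof}
We prove by induction on $t$ that
\begin{enumerate}[label=(\roman*),itemsep=0cm]
\item $\pi_1^{(t)}(j|s_*)\propto\exp\big(L\langle\omega_j,X^{(t)}\rangle+\xi_j^{(t)}\big)$ with all $|\xi_j^{(t)}|\le3$;
\item $p_t\le\frac\beta8\exp(-\beta\tau_t/4)$.
\end{enumerate}
Statement (i) implies the claim about agent 1 at time $t$. In sector $j$, one of $\omega_j,\omega_{j+1}$ is within angle $1/(2J)$ of $X^{(t)}$, while each of the other $J-2$ directions is at angle at least $1/J$. These other actions have total probability at most $J\exp(6-Lc_0\Gamma)\le1/J$.

Both statements hold at time $0$. Assume that they hold at all times before $t$. By \eqref{eq:values}, the expected payoff of the action pair $(j,\enter)$ is
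\begin{equation}\label{eq:enter}
\beta\Big(1-\ell(e)+\tfrac1{40}\langle\omega_j,D(e)\rangle\Big).
\end{equation}
This is at least $\beta(1-\max_ke_k)\ge\beta/2$, because $e_k\le10/T_0$.

\emph{Proof of (i).} At time $t'$, the number $Q_1(s_*,j)$ differs from \eqref{eq:enter} by at most $p_{t'}$. Only the last term of \eqref{eq:enter} depends on $j$. The vector
\[
\frac{\eta_{t'}\beta}{40}D(e)=L\,h_{t'}\delta D(E)
\]
is within $C_2Lh_{t'}\rho_{t'}$ of $L\Delta X$, by \eqref{eq:exact}. We sum the increments of the logits over $t'<t$ and use \eqref{eq:summable}. This gives the representation in (i) with
\[
|\xi_j^{(t)}|\le1+4C_2L\rho_0+\sum_{t'<t}\eta_{t'}p_{t'}.
\]
The middle term is at most $1$. By (ii) and $\eta_{t'}\le1$, the last term is at most
\[
\frac\beta8\exp(\beta/4)\int_0^\infty\exp(-\beta\tau/4)\,d\tau\le1 .
\]

\emph{Proof of (ii).} Fix a guess $j'$. At a time before $t$, its expected payoff is at most $1/J$ unless that time is in sector $j'-1$, $j'$ or $j'+1$. In those sectors it is at most $1$. The payoff of $\enter$ is at least $\beta/2$. By Lemma \ref{lem:arc} and the choice of $J$, the log-odds of $j'$ against $\enter$ have grown between times $0$ and $t$ by at most
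\[
\frac{\tau_t}{J}+\frac{C_1}{J}\Big(\frac{T_0}{\kappa\beta}+q^2\tau_t\Big)-\frac\beta2\tau_t\ \le\ \frac{T_0}{\kappa}-\frac\beta4\tau_t .
\]
Summing the odds over $j'$ and using \eqref{eq:rootinit} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first start from any symmetric policy that satisfies \eqref{eq:invariant} and \eqref{eq:rootinit}.

(a) After $\enter$ the payoff is at most $\beta$, whatever the policy. So $V^{\pi^{(t)}}(s_*)\le p_t+\beta\le\epsilon$. In sector $j$, the guess $j$ earns at least $1-1/J\ge1-\epsilon$. The bounds on $p_t$ and on the payoff of the best guess are closed conditions on the policy at $s_*$. Hence the same argument applies to limit points.

(b) If $\sum_t\eta_t=\infty$, then $T_t\to\infty$ and thus $\sum_th_t=\infty$. By \eqref{eq:angle}, $\psi_t$ tends to infinity in steps of size at most $\rho_0/c_0\le1/J$. So every sector occurs infinitely often. The probability that agent 1 plays $0$ or $1$ is at least $5/6$ in sector $0$ and at most $1/6$ in sector $3$.

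(c) Under $\pi^{(t)}$, each step in room $k$ ends the episode with probability at least $\frac\kappa5\,nm_k(1-m_k)^q=\Theta(\kappa\rho_t)$. Therefore $H(\pi^{(t)})=O(T_t^{1/q}/\kappa)$, and $T_t\le T_0+q^2t$.

It remains to make the initial policy uniform. The numbers $x_k$ and $z_k$ are free coordinates, the map $x_k\mapsto X_k$ is a homeomorphism of $\mathbb R$, and $K$ has nonempty interior. So \eqref{eq:invariant} and \eqref{eq:rootinit} hold on a nonempty open subset of the symmetric policies. Choose a policy $\hat\pi$ in this set whose probabilities are rational, with common denominator $R$. Replace each action $a$ of agent $i$ at state $s$ by $R\hat\pi_i(a|s)$ identical copies. Every agent now has $R$ actions at every state, and the uniform policy induces $\hat\pi$. Copies of an action have equal advantages, so their total probabilities follow \eqref{eq:inpg} in the original game. Thus (a)--(c) carry over.
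\end{proof}

\section{Convergence results}

For every $\theta>0$, Theorem \ref{thm:main} with large $n$ gives a non-convergent run with horizon $O(t^\theta)$. We now show that subpolynomial growth cannot produce such a run.

\begin{theorem}\label{thm:positive}
In an MPG, run \eqref{eq:inpg} from an interior policy with a constant stepsize $0<\eta\le1/(3n^2)$. If $H(\pi^{(t)})=t^{o(1)}$, then $\pi^{(t)}$ converges to a proper equilibrium policy.
\end{theorem}

By Example \ref{ex:discount}, this includes the convergence theorem of \cite{FMOP21}, and it does not need isolated fixed points. The proof combines the monotonicity of the potential \cite{FMOP21,ZMDSL22} with two classical tools, square-root coordinates \cite{Aki79} and the {\L}ojasiewicz method \cite{AMA05}. Undiscounted values can be discontinuous at the boundary, so we need a version of the gradient inequality that assumes nothing there.

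\begin{proposition}[{Kurdyka and Parusi\'nski; see \cite{Kur98}}]\label{prop:loj}
Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $G:\Omega\to\mathbb R$ be semialgebraic and $C^1$. There are $c,r>0$ and $\alpha<1$ such that $\norm{\nabla G}\ge cG^\alpha$ at every point where $0<G<r$.
\end{proposition}

Subtracting a fixed vector, we may assume that $\Phi$ vanishes at the uniform policy. Changing one agent at a time then shows that $|\Phi^\pi(s)|\le n$. Put
\[
W(\pi)=\sum_s\Phi^\pi(s),\qquad \sigma(\pi)^2=\sum_{i,s,a}\pi_i(a|s)A_i^\pi(s,a)^2 .
\]
We parametrize interior policies by $\pi_i(a|s)=\zeta_{isa}^2/\sum_{a'}\zeta_{isa'}^2$, with all $\zeta_{isa}\in(0,2)$.

\begin{lemma}[Ascent]\label{lem:ascent}
The function $W$ is rational and $C^1$ in $\zeta$. At $\zeta=\sqrt\pi$ it satisfies
\begin{equation}\label{eq:grad}
\norm{\nabla_\zeta W}\le2|\cS|\,H(\pi)\,\sigma(\pi).
\end{equation}
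If $\pi'$ is obtained from $\pi$ by one step of \eqref{eq:inpg} with $\eta\le1/(3n^2)$, then $\Phi^{\pi'}(s)\ge\Phi^\pi(s)$ for all $s$, and
\begin{equation}\label{eq:ascent}
W(\pi')-W(\pi)\ge\max\Big\{\frac\eta4\sigma(\pi)^2,\ \frac1{2\eta}\norm{\pi'-\pi}_2^2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $U_i=\Phi^\pi-V_i^\pi$, which does not depend on $\pi_i$. Define $\phi^\pi=(I-P^\pi)\Phi^\pi$. The Bellman equation gives
\begin{equation}\label{eq:stage}
\phi^\pi=r_i^\pi+(I-P^\pi)U_i .
\end{equation}
So $\phi^\pi(s)$ depends on $\pi_i$ only through $\pi_i(\cdot|s)$, and it does so affinely. This holds for every $i$. Hence $\phi^\pi(s)$ is multi-affine in the agents' distributions at $s$, and $\Phi^\pi=(I-P^\pi)^{-1}\phi^\pi$ is rational and smooth on interior policies.

Fix $\pi$. For interior $\pi'$ put $F_s(\pi')=\phi^{\pi'}(s)+(P^{\pi'}\Phi^\pi)(s)$. This function is multi-affine and bounded by $3n$ in absolute value. It satisfies $F_s(\pi)=\Phi^\pi(s)$ and
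\begin{equation}\label{eq:pdl}
\big[(I-P^{\pi'})(\Phi^{\pi'}-\Phi^\pi)\big](s)=F_s(\pi')-F_s(\pi).
\end{equation}
Write $d_{is}=\pi_i'(\cdot|s)-\pi_i(\cdot|s)$ and $A_{is}=A_i^\pi(s,\cdot)$. By \eqref{eq:stage},
\[
F_s(\pi_i',\pi_{-i})=U_i(s)+\sum_a\pi_i'(a|s)Q_i^\pi(s,a)=F_s(\pi)+\langle d_{is},A_{is}\rangle .
\]
Telescoping twice over the agents therefore gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
\Big|F_s(\pi')-F_s(\pi)-\sum_i\langle d_{is},A_{is}\rangle\Big|
&\le3n\sum_{i<j}\norm{d_{is}}_1\norm{d_{js}}_1\\
&\le\frac{3n^2}{2}\sum_i\norm{d_{is}}_1^2 .
\end{aligned}
\end{equation}
Let $N(s)\le|\cS|H(\pi)$ be the sum of column $s$ of $(I-P^\pi)^{-1}$. By \eqref{eq:pdl} and \eqref{eq:taylor}, the derivative of $W$ at $\pi$ in direction $d$ is $\sum_{i,s}N(s)\langle d_{is},A_{is}\rangle$. Advantages have mean zero, so at $\zeta=\sqrt\pi$ we get $\partial W/\partial\zeta_{isa}=2\zeta_{isa}N(s)A_i^\pi(s,a)$. This proves \eqref{eq:grad}.

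Now let $\pi'$ be the next iterate. The number $\eta\langle d_{is},A_{is}\rangle$ is the sum of the two Kullback--Leibler divergences between $\pi_i'(\cdot|s)$ and $\pi_i(\cdot|s)$. By Pinsker's inequality it is at least $\norm{d_{is}}_1^2$. So \eqref{eq:taylor} gives $F_s(\pi')-F_s(\pi)\ge\frac12\sum_i\langle d_{is},A_{is}\rangle\ge0$. Since $(I-P^{\pi'})^{-1}\ge I$ entrywise, \eqref{eq:pdl} yields
\[
\Phi^{\pi'}(s)-\Phi^\pi(s)\ge\frac12\sum_i\langle d_{is},A_{is}\rangle\ge\frac1{2\eta}\sum_i\norm{d_{is}}_1^2 .
\]
Finally, $\langle d_{is},A_{is}\rangle$ is the integral over $\theta\in[0,\eta]$ of the variance of $A_{is}$ under the distribution proportional to $\pi_i(\cdot|s)\exp(\theta A_{is})$. The entries of $A_{is}$ lie in an interval of length $1$, so this distribution is at least $\exp(-\eta)\pi_i(\cdot|s)\ge\frac12\pi_i(\cdot|s)$. Hence $\langle d_{is},A_{is}\rangle\ge\frac\eta2\sum_a\pi_i(a|s)A_i^\pi(s,a)^2$. Summing over $i$ and $s$ proves \eqref{eq:ascent}.
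\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Constants in this proof may depend on the run. The sequence $W(\pi^{(t)})$ is bounded and non-decreasing. Let $W_\infty$ be its limit and $G_t=W_\infty-W(\pi^{(t)})$.

We claim that $G_t=O(t^{-1-2\chi})$ for some $\chi>0$. This is clear if some $G_t$ is zero. Otherwise apply Proposition \ref{prop:loj} to $W_\infty-W$. We may take $r\le1$ and $\alpha\in(1/2,1)$. By \eqref{eq:grad} and \eqref{eq:ascent} there is $c'>0$ such that, for large $t$,
\[
G_t-G_{t+1}\ge c'\,G_t^{2\alpha}\,H(\pi^{(t)})^{-2}.
\]
The function $G\mapsto G^{1-2\alpha}$ is convex, so
\[
G_{t+1}^{1-2\alpha}-G_t^{1-2\alpha}\ge(2\alpha-1)\,c'\,H(\pi^{(t)})^{-2}=t^{-o(1)} .
\]
Summing gives $G_t\le t^{-1/(2\alpha-1)+o(1)}$. The claim follows because $2\alpha-1<1$.

By \eqref{eq:ascent} and the Cauchy--Schwarz inequality,
\[
\sum_{t\le t'<2t}\|\pi^{(t'+1)}-\pi^{(t')}\|_2\le\sqrt{2\eta\,tG_t}=O(t^{-\chi}).
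\]
Summing over dyadic intervals shows that the iterates converge to a policy $\pi^{(\infty)}$, with $\|\pi^{(t)}-\pi^{(\infty)}\|_2=O(t^{-\chi})$.

Suppose that $\pi^{(\infty)}$ is not proper. Then under $\pi^{(\infty)}$ some nonempty set of states is never left, not even by ending the episode. Under $\pi^{(t)}$ this set is left with probability $O(t^{-\chi})$ per step. So $H(\pi^{(t)})=\Omega(t^\chi)$, contrary to the hypothesis. Hence $\pi^{(\infty)}$ is proper, and the advantages are continuous at $\pi^{(\infty)}$.

Suppose that an action $a$ of agent $i$ at $s$ has positive advantage at $\pi^{(\infty)}$. Some action $a'$ in the support of $\pi_i^{(\infty)}(\cdot|s)$ has advantage at most $0$. Then \eqref{eq:inpg} gives $\pi_i^{(t)}(a|s)/\pi_i^{(t)}(a'|s)\to\infty$, which is impossible. So all advantages at $\pi^{(\infty)}$ are at most $0$. For any $\pi'=(\pi_i',\pi_{-i}^{(\infty)})$, the nonnegative vector $V=V_i^{\pi^{(\infty)}}$ therefore satisfies $r_i^{\pi'}+P^{\pi'}V\le V$. Iterating gives $V_i^{\pi'}\le V$.
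\end{proof}

\begin{remark}[Discounting the example]
Fix the game of Theorem \ref{thm:main} and a stepsize $\eta\le1/(3n^2)$, and multiply all transition probabilities by $\gamma$. For each $\gamma<1$, INPG converges by Theorem \ref{thm:positive}. Each iterate of the run from the uniform policy is continuous in $\gamma$ at $\gamma=1$. Hence, in this one game, the path length $\sum_t\|\pi^{(t+1)}-\pi^{(t)}\|_2$ tends to infinity as $\gamma\to1$.
\end{remark}

\section{Conclusion}

Without discounting, two cooperating agents who run exact Natural Policy Gradient can cycle forever while forgoing almost the entire reward, however small their stepsize. A run with a small constant stepsize converges if its horizon grows subpolynomially, and no polynomial bound on the horizon suffices for all games.

Our example has few states but very many actions, because copies of actions encode the initial policy. It also uses the fact that the agents start from identical policies in the rooms and share their stepsizes. We do not know whether INPG converges from almost every initialization in undiscounted MPGs, or what happens when the advantages are sampled. We also do not know whether the exponent $1/(n-1)$ is the smallest possible for a given number of agents.

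\appendix

\section{Proof of Proposition \ref{prop:annulus}}

\begin{proof}
In this proof $u_k=\tanh X_k$, so $f=(2u_1-8u_2,\ 2u_1-u_2)$. The matrix $B$ has trace $1$ and determinant $14$, so its eigenvalues have positive real part. Hence there is a positive definite $\Sigma$ with $\Sigma B+B^\top\Sigma=I$. Put $a(X)=X_1+5X_2$ and $b(X)=4X_2-X_1$. For a small $r>0$ let
\[
K=\{X:\ |a(X)|\le180,\ \ |b(X)|\le162,\ \ X^\top\Sigma X\ge r\}.
\]
This is a parallelogram with a small ellipse removed. We check that $f$ points strictly inwards on each piece of its boundary.
\begin{itemize}[leftmargin=*,itemsep=0cm]
\item If $X\in K$ and $a(X)=180$, then $9X_2=a(X)+b(X)\ge18$. So $a(f)=12u_1-13u_2\le12-13\tanh2<0$.
\item If $X\in K$ and $b(X)=162$, then $9X_1=4a(X)-5b(X)\le-90$. So $b(f)=6u_1+4u_2\le4-6\tanh10<0$.
\item The other two sides follow because $f$ is odd.
\item On the ellipse, $2X^\top\Sigma f(X)=\norm X^2+O(\norm X^4)>0$ if $r$ is small.
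\end{itemize}
Write $K=\{G_1\le0,\dots,G_5\le0\}$, with one function for each of these five pieces. By compactness there is $c_1>0$ such that $\langle\nabla G_j,f\rangle\le-c_1$ at all points of $K$ where $G_j\ge-c_1$. At such a point, Taylor's formula gives $G_j(X')\le G_j(X)+h(-c_1+O(c))$. At any other point of $K$ we have $G_j(X')\le-c_1+O(c)$. Thus $X'\in K$ when $c$ is small.

For the angle, the inequality $(|X_1|-|X_2|)(|u_1|-|u_2|)\ge0$ gives $|X_1u_2|+|X_2u_1|\le X_1u_1+X_2u_2$. Therefore
\[
\det(X,f(X))=2X_1u_1+8X_2u_2-X_1u_2-2X_2u_1\ge6X_2u_2 .
\]
When $X_2=0$ the determinant equals $2X_1u_1$. So it is positive away from the origin, and on $K$ it lies between two positive constants. For small $c$ it follows that $\det(X,X')=h\det(X,f(X)+\nu)=\Theta(h)$ and $\langle X,X'\rangle=\Theta(1)$. The counterclockwise angle from $X$ to $X'$ is thus $\Theta(h)$. Decreasing $c$ once more completes the proof.
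\end{proof}

\end{document}
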